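# A Tight Sample Size Barrier for $\ell_p$-Regularized Latent Task Structure Discovery under Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Jawanpuria & Nath (2012) learn groups of related tasks, together with the features shared in each group, through a convex formulation with an $\ell_p$-norm over features. We determine how far tuning can take this formulation in noiseless linear regression with $n$ standard Gaussian features. Suppose the tasks form $K\ge2$ unknown groups of size $k$, each sharing an $s$-sparse weight vector, with $Ks\le n/2$. Put $\Lambda=\ln(eK)$. With single-feature kernels and group weights that depend only on group size, the best tuning reaches constant error with
$$\Theta\big(\Lambda\, s^{\,1-\ln(k\Lambda)/\ln n}\big)$$
examples per task, provided $n^{\Omega(1)}\le k<n/\Lambda$ and this quantity exceeds a constant multiple of $\ln n$. The lower bound covers every non-degenerate convex regularizer that treats tasks symmetrically and does not increase under $\ell_p$-contractions of the features, for some $p\in[1,2]$. The regularizer may even be chosen after seeing the data. The class includes the dirty model, the trace norm and the cluster norm. Replacing the $\ell_p$-norm by a weighted sum of $\ell_1$- and $\ell_2$-norms lowers the sample size to $O(\Lambda+s\ln n/k)$, without a run-time guarantee.

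## 1. Introduction

Multi-task learning reduces the number of examples that a task needs by pooling it with related tasks (Caruana, 1997; Evgeniou & Pontil, 2004). Often it is known neither which tasks are related nor which features they use.

This paper concerns the setting where both must be learned. Jawanpuria & Nath (2012) address it by assigning a weight vector to every subset of the tasks. An $\ell_p$-norm with $1<p<2$ acts on the features within a subset, and a graph-based norm acts across subsets. Their analysis, like that of the later generalization by Jawanpuria et al. (2015), is about optimization. It leaves open how many examples the search over all subsets can save.

Existing statistical results do not answer this question. Negahban & Wainwright (2009) and Jalali et al. (2010) find support recovery thresholds for particular regularizers with two tasks. For signals with several structures at once, Oymak et al. (2015), Mu et al. (2014) and Kliesch et al. (2019) show that sums and maxima of standard norms are essentially no better than their best constituent. Their criteria concern exact recovery and go through the Lipschitz constants of the given norms. Celentano & Montanari (2019) bound the error of all permutation-invariant convex penalties, for a single task. On the positive side, Richard et al. (2014) construct statistically efficient atomic norms for sparse low-rank matrices with known sparsity levels.

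Our main contribution is a lower bound for a whole class of regularizers, which we call $p$-admissible. In the model of the abstract, with $k\ge 9\ln n$ and up to an additive logarithmic term, each of them needs a constant multiple of
$$m_p=s^{1-\theta}\Big(\Lambda+\frac{n^{\theta}}{k}\Big),\qquad \theta=2-\frac2p, \tag{1}$$
examples per task. Well below this number, the fitted predictors are essentially no better than one common predictor for all tasks. We also show that a suitable tuning of the formulation of Jawanpuria & Nath attains (1) for every fixed $p\in(1,2)$.

To see the consequences, fix $K$ and let $s$ and $k$ be fixed powers of $n$ with exponents in $(0,1)$. The tuned formulation is then polynomially better than every $1$-admissible or $2$-admissible regularizer. In particular, its threshold is not the smaller of the sparse and the low-rank thresholds. However, pooling $k$ tasks divides the sample size $s$ only by $k^{\ln s/\ln n}$, and no tuning of the kind described above does better. This loss can be avoided by changing the norm over features.

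Section 2 fixes the model and the class of regularizers. Section 3 states the matching bounds, and Section 4 gives two formulations that escape them. Section 5 compares the methods on an example. The appendices contain the proofs.

## 2. Notations and set-up

There are $T=Kk$ tasks, with $K\ge2$, and $n\ge2$ features. The weight vectors $f_t$ are the rows of $F\in\mathbb R^{T\times n}$. We write $\Lambda=\ln(eK)$, $p^*=p/(p-1)$ and $\theta=2/p^*$. The symbol $\lesssim$ hides an absolute constant.

Task $t$ observes $X_t\in\mathbb R^{m\times n}$ and $y_t=X_tf_t^*$. All entries of all the $X_t$ are independent standard Gaussians. The error of an estimate is its root mean squared prediction error, without bias terms, averaged over the tasks:
$$\operatorname{err}(\hat F)=\frac1T\sum_{t}\|\hat f_t-f^*_t\|_2 .$$

We call $F^*$ **grouped** if $F^*=ZH$, where $Z\in\{0,1\}^{T\times K}$ is the membership matrix of a partition into groups $w_1,\dots,w_K$ of size $k$, and each row $h^*_c$ of $H$ is $s$-sparse with $\|h^*_c\|_2\le1$. We call it **separated** if, in addition, the $h_c^*$ have disjoint supports, each consisting of $s$ entries equal to $\pm s^{-1/2}$.

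We now recall the formulation of Jawanpuria & Nath, with one linear base kernel per feature. Write $f_t=\sum_{w\ni t}(h_{0w}+h_{tw})$, where $w$ ranges over subsets of the tasks. Let $\Theta_w\in\mathbb R^n$ have entries
$$\Theta_w^j=\Big(\mu (h_{0w}^j)^2+\sum_{t\in w}(h_{tw}^j)^2\Big)^{1/2},$$
where $\mu>0$, and put $\Theta_\emptyset=0$. The regularizer is
$$\Omega(h)=\sum_v d_v\Big(\sum_{w\in D(v)}\|\Theta_w\|_p^q\Big)^{1/q},\qquad D(v)=\{w:w\supseteq v\}. \tag{2}$$
Their inverted lattice variant uses $D(v)=\{w:w\subseteq v\}$. Minimizing $\Omega$ over all decompositions of $F$ gives a convex function $R(F)$. The formulation minimizes
$$R(F)^2+C\sum_{t,i}\operatorname{loss}\big(\langle f_t,x_{ti}\rangle-b_t-y_{ti}\big), \tag{3}$$
where the loss is non-negative and vanishes at $0$. By $C=\infty$ we mean minimizing $R(F)$ subject to all residuals being zero.

An **interpolant** is a matrix $F'$ with $X_tf'_t=y_t$ for all $t$. An **$R$-fit** is any $\hat F$ with $R(\hat F)\le R(F')$ for all interpolants $F'$. Every minimizer of (3) is an $R$-fit, whatever the loss and $C\in(0,\infty]$.

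For a matrix $A$, let $\|A\|_{p\to p}=\sup_{u\neq0}\|u^\top A\|_p/\|u\|_p$. A convex function $R:\mathbb R^{T\times n}\to[0,\infty)$ with $R(0)=0$ is **$p$-admissible** if:

- **(A1)** $R(\Pi F)=R(F)$ for every permutation matrix $\Pi$;
- **(A2)** $R(FA)\le R(F)$ for every $n\times n$ matrix $A$ with $\|A\|_{p\to p}\le1$;
- **(A3)** $R(F)>0$ whenever the rows of $F$ are not all equal.

Condition (A1) says that the groups are not known in advance. Condition (A3) is the non-degeneracy mentioned in the abstract.

**Proposition 1.**

*(i) Let $p\in[1,2]$ and $q\ge1$. Let $d_v\ge0$ depend only on $|v|$, and let every non-empty group lie in some $D(v)$ with $d_v>0$. Then the regularizer induced by (2) is $p$-admissible, on the lattice and on the inverted lattice.*

*(ii) The sum over the columns of $F$ of a permutation-invariant norm on $\mathbb R^T$ is $1$-admissible.*

*(iii) A convex $R$ with $R(FO)=R(F)$ for all orthogonal $O$ satisfies (A2) with $p=2$.*

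## 3. A Tight Sample Size Barrier

A regularizer recovers $F^*$ only if no spurious explanation of the data is much cheaper. The following theorem rests on two spurious explanations, each constructed without reference to $R$ or $p$.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Let $Ks\le n/2$ and $k\ge9\ln n$, and let $F^*$ be separated. With probability at least $1-c_0/n$, simultaneously for all $p\in[1,2]$, all $p$-admissible $R$ and all $R$-fits $\hat F$,*
$$\operatorname{err}(\hat F)\ \ge\ \sqrt{1-\frac1K}\,\Bigg(1-c_0\sqrt{\frac{m+\ln(nT)}{m_p}}\Bigg).$$

The quantity $\sqrt{1-1/K}$ is the error of using the mean of the true weight vectors for every task. Since one event serves all regularizers, the bound survives any method of choosing $p$, $q$, $\mu$, $C$ and the size-dependent weights, including tuning on test data.

The two terms of $m_p$ correspond to the two explanations. The first keeps the true groups and gives each a dense vector on irrelevant features. It is cheap when $p$ is large, and it yields the term $s^{1-\theta}n^\theta/k$. The second uses about $m/\Lambda$ blocks of $K$ irrelevant features and regroups the tasks afresh in each block. It is cheap when $p$ is small, and it yields the term $s^{1-\theta}\Lambda$.

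We next show that (2) has no other weakness, up to a factor depending on $p$. We charge a fixed amount at the dummy root and one unit for each member of a group, and we take $q$ close to $1$.

**Theorem 2.** *Let $p\in(1,2]$ and $m\ge2$. In (2) and (3), take $\mu=1$, $q=1+1/T$, $C=\infty$, $d_\emptyset=k$, $d_v=1$ for $|v|=1$ and $d_v=0$ for $|v|\ge2$. Then for every grouped $F^*$,*
$$\mathbb E\operatorname{err}(\hat F)\lesssim\sqrt{p^*m_p/m}.$$

It remains to choose $p$.

**Corollary 1.** *Let $Ks\le n/2$, $k\ge9\ln n$ and $k\Lambda<n$. Put*
$$\theta_*=\frac{\ln(k\Lambda)}{\ln n},\qquad m_*=\Lambda s^{1-\theta_*}.$$

*(i) Let $F^*$ be separated and $m+\ln n\le c\,m_*$, where $c>0$ is a small absolute constant. With probability at least $1-c_0/n$, every fit of every $p$-admissible regularizer with $p\in[1,2]$ has error at least $1/2$.*

*(ii) For $m\ge2$, the tuning of Theorem 2 with $p=2/(2-\theta_*)\in(1,2)$ gives $\mathbb E\operatorname{err}(\hat F)\lesssim\sqrt{m_*/(\theta_*m)}$ for every grouped $F^*$.*

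Indeed, the first term of $m_p$ is non-increasing in $\theta$, the second is increasing, and both equal $m_*$ at $\theta_*$. Hence $m_p\ge m_*$ for all $p$, and $m_p=2m_*$ at $\theta_*$. Since $\ln(nT)\le3\ln n$, the corollary follows from the two theorems.

If $k\ge n^\delta$ and $m_*$ is at least a large constant times $\ln n$, the two parts match up to a factor $O(1/\delta)$.

## 4. Formulations Beyond the Barrier

Choosing a feature should cost about $\ln n$, and assigning a task to its group should cost about $\Lambda$. These two costs ought to add. In (2), the price of a group multiplies $\|\Theta_w\|_p$, so the cost of the assignment grows with the number of features.

This suggests charging for the two separately. With $\mu=1$, define
$$\Omega^\sharp(h)=\sum_{w\ne\emptyset}\big(\sigma_w\|\Theta_w\|_1+\tau_w\|\Theta_w\|_2\big),\qquad \sigma_w=\sqrt{|w|\ln(en)},\quad \tau_w=|w|\sqrt{\ln\frac{eT}{|w|}}, \tag{4}$$
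and let $R^\sharp$ be the induced regularizer. Mixing $\ell_1$- and $\ell_2$-norms on a factor is an idea from convex matrix factorization (Bach et al., 2008) and the sparse group Lasso (Simon et al., 2013). The weights in (4) use no knowledge of $K$, $k$ or $s$.

**Theorem 3.** *Let $m\ge2$, and solve (3) with $R^\sharp$ and $C=\infty$. For every $F^*\in\mathbb R^{T\times n}$,*
$$\mathbb E\operatorname{err}(\hat F)\lesssim \frac{R^\sharp(F^*)}{T\sqrt m}.$$
*For grouped $F^*$, the right side is at most $\sqrt{s\ln(en)/(km)}+\sqrt{\Lambda/m}$.*

The first bound also applies to overlapping groups of unequal sizes.

We make no run-time claim in Theorems 2 and 3. One may therefore ask whether $m_*$ is simply the price of tractability. It is not, as the sparse PCA constraint of d'Aspremont et al. (2007) shows.

**Proposition 2.** *Let $m\ge2$ and $T\ge\ln n$, and let $F^*$ be grouped. Let $\hat F$ be any interpolant for which there exist $P,Q$ with*
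$$\begin{pmatrix}P&\hat F\\ \hat F^\top&Q\end{pmatrix}\succeq0,\qquad \operatorname{tr}P\le T,\qquad \operatorname{tr}Q\le K,\qquad \sum_{i,j}|Q_{ij}|\le Ks .$$
*This semidefinite program of polynomial size is feasible, and*
$$\mathbb E\operatorname{err}(\hat F)\lesssim\sqrt{K\big(1+s\sqrt{\ln n/T}\big)/m}.$$

## 5. Comparison of Methods

Take $K=2$, $s=n^{1/4}$ and $k=n^{1/2}$, with $n$ a large fourth power. We compare the following families.

**Feature-separable.** The Lasso, the $\ell_1/\ell_2$- and $\ell_1/\ell_\infty$-norms, and the dirty model of Jalali et al. (2010). These are $1$-admissible.

**Rotation-invariant.** The regularizer of Evgeniou & Pontil (2004), the trace norm, and the convex clustered formulation of Jacob et al. (2008). These are $2$-admissible.

**Lattice.** Formulation (2), with weights as in Proposition 1.

**Lattice with the full kernel.** In their experiments, Jawanpuria & Nath add the linear kernel on all features as a further base kernel. For every $p\in[1,2]$, Theorem 1 then holds with $m_2$ in place of $m_p$ (see the end of Appendix B).

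*Table 1.* Examples per task for expected error at most $1/4$ on all grouped $F^*$.

| Method | Sample size |
|---|---|
| Rotation-invariant | $\Omega(n^{1/2})$ |
| Lattice with the full kernel | $\Omega(n^{1/2})$ |
| Feature-separable | $\Omega(n^{1/4})$ |
| Lattice, $p=3/2$, other parameters optimal | $\Theta(n^{1/4})$ |
| Lattice, all parameters optimal | $\Theta(n^{1/8})$ |
| Semidefinite program of Proposition 2 | $O(\sqrt{\ln n})$ |
| Formulation (4) | $O(1)$ |

These are asymptotic statements about the Gaussian model. They do not predict performance on benchmark data.

## 6. Conclusions

In the range where Corollary 1 is tight, the tuned formulation of Jawanpuria & Nath is optimal, up to constants, among all $p$-admissible regularizers with $p\in[1,2]$. It can nevertheless need polynomially more examples than other convex formulations. The bottleneck is the $\ell_p$-norm over features, which no task-symmetric change to the norm over groups can repair. The lower bound concerns the fitted predictors themselves. It does not cover procedures that rescale or refit them afterwards.

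## Appendix A. Proof of Proposition 1

(i) Conditions (A1) and (A3) follow from the assumptions on the weights. For (A2) we use the classical Gaussian argument of Marcinkiewicz and Zygmund.

Let $B_w$ have rows $\sqrt\mu\,h_{0w}$ and $h_{tw}$ for $t\in w$. Then $\Theta_w$ lists the Euclidean norms of the columns of $B_w$. So for a standard Gaussian vector $g$,
$$\|\Theta_w\|_p^p=\mathbb E\|g^\top B_w\|_p^p\,/\,\mathbb E|g_1|^p .$$
Replacing each $B_w$ by $B_wA$ turns a decomposition of $F$ into one of $FA$. If $\|A\|_{p\to p}\le1$, no $\|\Theta_w\|_p$ increases, and so neither does $\Omega$.

(ii) Let $\nu$ be the norm and $F^j$ the columns of $F$. Then
$$\sum_i\nu\Big(\sum_jA_{ji}F^j\Big)\le\sum_j\Big(\sum_i|A_{ji}|\Big)\nu(F^j)\le\|A\|_{1\to1}\sum_j\nu(F^j).$$
The other conditions are immediate.

(iii) Every square matrix of spectral norm at most $1$ is a convex combination of orthogonal matrices. ∎

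## Appendix B. Proof of Theorem 1

We use three standard facts. Here $g$ is a standard Gaussian vector, $Y$ is a standard Gaussian $d\times D$ matrix, and $u>0$.

- **(G1)** If $\varphi$ is $b$-Lipschitz, then $\Pr(\varphi(g)>\mathbb E\varphi(g)+bu)\le e^{-u^2/2}$.
- **(G2)** If $d\le D$, then with probability at least $1-2e^{-u^2/2}$ all singular values of $Y$ lie within $\sqrt d+u$ of $\sqrt D$ (Davidson & Szarek, 2001).
- **(G3)** If $\nu\le b\|\cdot\|_2$ is a norm on $\mathbb R^D$, then with probability at least $1-e^{-u^2/2}$,
$$\min_{\|\beta\|_2=1}\nu(Y^\top\beta)\ge\mathbb E\nu(g)-b(\sqrt d+u).$$
This is the min–max inequality of Gordon (1985), combined with (G1).

### B.1 Eliminating the regularizer

Fix $p\in[1,2]$. For matrices $U,V$ with $T$ rows and any numbers of columns, write $U\preceq V$ if $U$ is a convex combination of matrices $\Pi VA$, with $\Pi$ a permutation matrix and $\|A\|_{p\to p}\le1$. This relation is transitive. For $T\times n$ matrices, $p$-admissible $R$ and $0\le\gamma\le1$,
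$$U\preceq\gamma V\quad\Longrightarrow\quad R(U)\le R(\gamma V)\le\gamma R(V). \tag{5}$$

Let $U^\circ$ be $U$ with its mean row subtracted from every row. Define
$$N(U)=\inf\{\lambda\ge0:U^\circ\preceq\lambda Z^\circ\}.$$
Then $N$ is subadditive and absolutely homogeneous. Also $N(Z)\le1$ and $N(\Pi UA)\le\|A\|_{p\to p}N(U)$.

We measure how much of the group structure $\hat F$ captures by
$$\alpha(\hat F)=\frac{\langle\hat F,Z^\circ H\rangle}{T(1-1/K)}.$$
Let $v_t$ be row $t$ of $Z^\circ H$. The rows of $H$ are orthonormal, so $\|v_t\|_2^2=\langle f_t^*,v_t\rangle=1-1/K$. By the Cauchy–Schwarz inequality,
$$\operatorname{err}(\hat F)\ge\frac1T\sum_t\frac{\langle f^*_t-\hat f_t,v_t\rangle}{\|v_t\|_2}=\sqrt{1-1/K}\,\big(1-\alpha(\hat F)\big). \tag{6}$$

**Lemma 1.** *Let $R$ be $p$-admissible, $\hat F$ an $R$-fit, and $F'$ an interpolant with zero column sums. Then $|\alpha(\hat F)|\le2s^{(\theta-1)/2}N(F')$.*

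*Proof.* Write $\alpha=\alpha(\hat F)$ and $B=\hat FH^\top$. The $h_c^*$ have disjoint supports, so Hölder's inequality gives
$$\|H^\top\|_{p\to p}\le s^{1/p^*-1/2}=s^{(\theta-1)/2}.$$
The matrix $B^\circ$ equals $B$ minus the average of all $\Pi B$. Hence $B^\circ\preceq2B\preceq2s^{(\theta-1)/2}\hat F$.

Average $B^\circ$ over all pairs of a row permutation and a column permutation that together fix $Z$. These pairs act transitively on the positions where $Z$ is $1$, and also on those where $Z$ is $0$. The average has zero column sums, so it is a multiple of $Z^\circ$. Its inner product with $Z^\circ$ is $\langle B^\circ,Z^\circ\rangle=\langle\hat F,Z^\circ H\rangle$, and $\langle Z^\circ,Z^\circ\rangle=T(1-1/K)$. The average is therefore $\alpha Z^\circ$, and
$$\alpha Z^\circ\preceq2s^{(\theta-1)/2}\hat F .$$

Suppose the lemma fails. Since $F'=(F')^\circ$, we get $F'\preceq\gamma\hat F$ for some $\gamma<1$. Also $\alpha\ne0$, so the rows of $\hat F$ are not all equal and $R(\hat F)>0$. By (5), $R(F')<R(\hat F)$, a contradiction. ∎

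The next lemma says that any roughly balanced, signed, fractional regrouping of the tasks costs at most a constant times the true grouping.

**Lemma 2.** *Let $U\in\mathbb R^{T\times K}$ have rows of $\ell_1$-norm at most $1$ and columns of $\ell_1$-norm at most $k$. Then $N(U)\le16$.*

*Proof.* Splitting $U$ into positive and negative parts, it suffices to show $N(U)\le8$ for $U\ge0$. Put
$$r_t=1-\tfrac12\sum_cU_{tc}\in[\tfrac12,1],\qquad e_c=k-\tfrac12\sum_tU_{tc}\in[\tfrac k2,k],\qquad S=\sum_tr_t=\sum_ce_c\ge \tfrac T2 .$$
The matrix $U/2+re^\top/S$ is non-negative, with row sums $1$ and column sums $k$. The transportation polytope has integral vertices, so this matrix is a convex combination of matrices $\Pi Z$. Hence
$$N(U/2)\le1+N(r)\|e\|_p/S\le1+2K^{1/p-1}N(r).$$

To bound $N(r)$, let $j=\lfloor K/2\rfloor$, so that $j/K\in[\frac13,\frac12]$. The vector $(j/K)\mathbf 1+\frac23r^\circ$ lies in $[0,1]^T$ and has sum $jk$. It is therefore a convex combination of indicators of sets of $jk$ tasks. Each such indicator equals $\Pi Z\chi$, where $\chi\in\{0,1\}^K$ has $j$ ones. As a $K\times1$ matrix, $\chi$ has $\|\chi\|_{p\to p}=j^{1-1/p}$. Thus $N(r)\le\frac32K^{1-1/p}$, and $N(U/2)\le4$. ∎

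### B.2 Two spurious interpolants

We may assume that $n$ exceeds an absolute constant, since the theorem is vacuous for $n\le c_0$.

Give every task further independent examples, so that it has $M=m+\lceil4\ln(nT)\rceil$ in all. An interpolant of the enlarged data also interpolates the original data. From now on $X_t$ and $y_t$ denote the enlarged data. By (G1),
$$\|y_t\|_2\le2\sqrt M\quad\text{for all }t, \tag{7}$$
except with probability $Te^{-M/2}\le n^{-2}$.

Call a feature *idle* if it lies in the support of no $h^*_c$. There are $n'\ge n/2$ idle features, and their columns are independent of the outputs.

**Lemma 3.** *If $Mk\le n/16$, then with probability $1-O(1/n)$ there is an interpolant $F'$ with zero column sums such that $N(F')\lesssim\sqrt{Mk/n^\theta}$ for all $p\in[1,2]$.*

*Proof.* Index the groups cyclically. Let $a_c$ be the vector of least Euclidean norm, supported on idle features, such that
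$$X_ta_c=y_t\ \ (t\in w_c),\qquad X_ta_c=0\ \ (t\in w_{c+1}).$$
This system has $2Mk\le n'/4$ equations. By (G2), its least singular value is at least $\sqrt{n'}/4$, except with probability $2e^{-n'/32}$. With (7), this gives $\|a_c\|_2\le8\sqrt{Mk/n'}$.

By rotation invariance, $a_c/\|a_c\|_2$ is uniform on the unit sphere of $\mathbb R^{n'}$. It depends only on the data of groups $c$ and $c+1$. Colour the cyclic indices with three colours so that neighbours differ. Within a colour class the directions are independent, so they are distributed as the normalized rows of a Gaussian matrix with at most $K\le n'$ rows.

By (G2), such a Gaussian matrix has spectral norm at most $3\sqrt{n'}$ and row norms at least $\sqrt{n'}/2$, except with probability $O(Ke^{-n'/32})$. Hence the matrix $A$ with rows $a_c$ has $\|A\|_{2\to2}\lesssim\sqrt{Mk/n}$. Since $p\le2$,
$$\|A\|_{p\to p}\le n^{1/p-1/2}\|A\|_{2\to2}\lesssim\sqrt{Mk/n^\theta}.$$

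Set $f'_t=a_c-a_{c-1}$ for $t\in w_c$. Then $X_tf_t'=y_t$. Moreover $F'=ZA-\Pi ZA$ for a suitable $\Pi$. So $F'$ has zero column sums, and $N(F')\le2\|A\|_{p\to p}$. ∎

**Lemma 4.** *There is an absolute constant $c_1>0$ such that if $M\le c_1s\Lambda$, then with probability $1-O(1/n)$ there is an interpolant $F'$ with zero column sums and $N(F')\lesssim\sqrt{M/\Lambda}$ for all $p\in[1,2]$.*

*Proof.* Let $c_2>0$ be an absolute constant with $\mathbb E\max_{c\le K}|g_c|\ge c_2\sqrt\Lambda$. Put $L=\lceil36M/(c_2^2\Lambda)\rceil$. Since $M\ge\Lambda$, we have $L\lesssim M/\Lambda$. So $L\le s$ when $c_1$ is small, and we can choose $L$ disjoint blocks of $K$ idle features.

Let $\mathcal S$ be the set of vectors supported on these blocks that have $\ell_1$-norm at most $1$ in every block. Its support function $\nu$ is the sum of the blockwise $\ell_\infty$-norms. Thus $\nu\le\sqrt L\|\cdot\|_2$ and $\mathbb E\nu(g)\ge c_2L\sqrt\Lambda$.

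Index the tasks cyclically. Let $Y_t$ consist of $X_t$ stacked on $X_{t+1}$, restricted to the chosen features. Apply (G3) with $d=2M$ and $u=\sqrt M$. Except with probability $Te^{-M/2}\le n^{-2}$, for all $t$,
$$\min_{\|\beta\|_2=1}\nu(Y_t^\top\beta)\ge c_2L\sqrt\Lambda-3\sqrt{LM}\ge\tfrac12c_2L\sqrt\Lambda .$$
The convex set $Y_t\mathcal S$ then contains the Euclidean ball of that radius about the origin. Put $\rho=4\sqrt M/(c_2L\sqrt\Lambda)$. On this event and (7), every set
$$\{u\in\rho\mathcal S:\ X_tu=y_t,\ X_{t+1}u=0\}$$
is non-empty. Let $u_t$ be its point of least Euclidean norm, with $u_t=0$ whenever the set is empty. Let $U$ have rows $u_t$.

The law of $u_t$ is invariant under permutations within a block. Hence $|u_{tj}|\le\rho$ and $\mathbb E|u_{tj}|\le\rho/K$ for each chosen feature $j$. Colour the cycle of tasks with three colours as before. Within a class, the variables $|u_{tj}|/\rho$ are independent, lie in $[0,1]$, and have total mean at most $k$. By the Chernoff bound, their sum exceeds $2k$ with probability at most $e^{-k/3}\le n^{-3}$. So, except with probability $3n^{-2}$, all columns of $U$ have $\ell_1$-norm at most $6\rho k$.

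Apply Lemma 2 to each block of $U/(6\rho)$ and sum over the blocks. This gives $N(U)\le96L\rho\lesssim\sqrt{M/\Lambda}$. Finally, the matrix $F'$ with rows $u_t-u_{t-1}$ is an interpolant with zero column sums, and $N(F')\le2N(U)$. ∎

### B.3 Completing the proof

Work on the events of Lemmas 3 and 4, whenever their hypotheses hold. These events do not depend on $p$ or $R$.

The two terms of $m_p$ satisfy $s^{1-\theta}\Lambda\le s\Lambda$ and $s^{1-\theta}n^\theta/k\le n/k$. Suppose $M\le c_3m_p$, where $c_3=\min(c_1/2,1/32)$. If the first term is at least $m_p/2$, then Lemma 4 applies. Otherwise the second term is at least $m_p/2$, and Lemma 3 applies. In either case Lemma 1 gives
$$|\alpha(\hat F)|\lesssim\sqrt{M/m_p}. \tag{8}$$
Since $M\le5(m+\ln(nT))$, the theorem follows from (6). If $M>c_3m_p$, the claimed bound is non-positive once $c_0$ is large enough. ∎

**The full kernel.** Add the linear kernel on all features to (2), and call the induced regularizer $R_+$. Let $R_2$ be induced by (2) with $p=2$ and the other parameters unchanged.

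In the notation of Appendix A, group $w$ now carries $B_w+B_w'$, where $B'_w$ belongs to the new kernel. Its inner norm is
$$\big(\|\Theta_w\|_p^p+\|B_w'\|_F^p\big)^{1/p}\ge2^{1/p-1}\big(\|B_w\|_F+\|B'_w\|_F\big)\ge2^{-1/2}\|B_w+B_w'\|_F .$$
Thus $R_+\ge R_2/\sqrt2$. Using only the new kernel gives $R_+\le R_2$. So if $\hat F$ is an $R_+$-fit, then $\hat F/\sqrt2$ is an $R_2$-fit. As $\alpha$ is linear, (8) and Theorem 1 hold for $\hat F$ with $m_2$ in place of $m_p$, after enlarging $c_0$.

## Appendix C. Proofs of the upper bounds

We first adapt the standard $M^*$ bound (see Vershynin, 2015) to per-task samples. Let $G$ be a standard Gaussian $T\times n$ matrix.

**Lemma 5.** *Let $m\ge2$ and let $\mathcal C$ be a fixed compact set. Suppose that $\hat F\in\mathcal C$ and $X_t\hat f_t-b_t\mathbf 1=y_t$ for all $t$, for some scalars $b_t$. Then*
$$\mathbb E\operatorname{err}(\hat F)\lesssim\frac{\mathbb E\sup_{F\in\mathcal C}\langle G,F\rangle}{T\sqrt m}.$$

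*Proof.* Multiply each $X_t$ by a fixed $(m-1)\times m$ matrix whose rows are orthonormal and orthogonal to $\mathbf 1$. This gives independent standard Gaussian vectors $x'_{ti}$, $i<m$, orthogonal to $\hat f_t-f_t^*$. Hence
$$\sqrt{2/\pi}\,(m-1)\,T\operatorname{err}(\hat F)\le\sup_{\Delta\in\mathcal C-F^*}\sum_{t,i}\Big(\mathbb E|\langle x'_{ti},\Delta_t\rangle|-|\langle x'_{ti},\Delta_t\rangle|\Big).$$
By symmetrization and the contraction principle, with independent signs $\varepsilon_{ti}$, the expectation of the right side is at most
$$2\,\mathbb E\sup_\Delta\sum_{t,i}\varepsilon_{ti}\langle x'_{ti},\Delta_t\rangle=2\sqrt{m-1}\;\mathbb E\sup_{F\in\mathcal C}\langle G,F\rangle. \qquad ∎$$

For non-empty $w$, define $z_w\in\mathbb R^n$ by
$$z_{wj}=\Big(\big(\textstyle\sum_{t\in w}G_{tj}\big)^2+\sum_{t\in w}G_{tj}^2\Big)^{1/2}.$$
When $\mu=1$, the Cauchy–Schwarz inequality gives, for every decomposition of $F$,
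$$\langle G,F\rangle\le\sum_w\langle\Theta_w,z_w\rangle. \tag{9}$$
The map $G\mapsto z_w$ is $\sqrt{2|w|}$-Lipschitz in the Euclidean norms, and $\mathbb Ez_{wj}^2=2|w|$. By (G1),
$$\Pr\big(z_{wj}>\sqrt{2|w|}\,(1+u)\big)\le e^{-u^2/2}. \tag{10}$$

**Lemma 6.** *For each non-empty $w$, let $\varphi_w:\mathbb R^n\to\mathbb R$ be $1$-Lipschitz. There is a random variable $\xi\ge0$ with $\mathbb E\xi\lesssim1$ such that $\varphi_w(z_w)\le\mathbb E\varphi_w(z_w)+\xi\tau_w$ for all $w$, where $\tau_w$ is as in (4).*

*Proof.* Take the least such $\xi$. There are at most $(eT/j)^j$ groups of size $j$. By (G1), each has a deviation above $u\tau_w$ with probability at most $(eT/j)^{-ju^2/4}$. For $u\ge3$,
$$\Pr(\xi>u)\le\sum_{j\ge1}e^{-j(u^2/4-1)}\le2e^{1-u^2/4}. \qquad ∎$$

**Proof of Theorem 2.** For $q=1+1/T$, the $\ell_q$-norm in dimension at most $2^T$ lies between half the $\ell_1$-norm and the $\ell_1$-norm. Therefore
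$$\tfrac12\sum_w(k+|w|)\|\Theta_w\|_p\le\Omega(h)\le\sum_w(k+|w|)\|\Theta_w\|_p .$$
The decomposition $h_{0w_c}=h_c^*$ gives $R(F^*)\le2Ts^{1/p-1/2}=2Ts^{(1-\theta)/2}$.

Since $p^*\ge2$, the $\ell_{p^*}$-norm is $1$-Lipschitz. By (10), $\mathbb E\|z_w\|_{p^*}\lesssim\sqrt{p^*|w|n^\theta}$. Next,
$$\frac{\sqrt{|w|}}{k+|w|}\le\frac1{\sqrt k},\qquad\frac{\tau_w}{k+|w|}\le\sqrt\Lambda .$$
The second inequality is clear for $|w|\ge k$. For $|w|<k$ it holds because $j\sqrt{\ln(eT/j)}$ increases on $[1,T]$.

By (9), Hölder's inequality and Lemma 6,
$$\mathbb E\sup_{R(F)\le1}\langle G,F\rangle\le2\,\mathbb E\max_w\frac{\|z_w\|_{p^*}}{k+|w|}\lesssim\sqrt{p^*n^\theta/k}+\sqrt\Lambda .$$
Apply Lemma 5 with $\mathcal C=\{F:R(F)\le R(F^*)\}$. ∎

**Proof of Theorem 3.** Let $\varphi_w(z)=\|(z-4\sigma_w\mathbf 1)_+\|_2$, which is $1$-Lipschitz. We have $4\sigma_w\ge\sqrt{2|w|}\,(1+\sqrt{2\ln n})$. Integrating (10) gives $\mathbb E(z_{wj}-4\sigma_w)_+^2\le4|w|/n$. Hence $\mathbb E\varphi_w(z_w)\le2\sqrt{|w|}\le2\tau_w$. By Lemma 6,
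$$\langle\Theta_w,z_w\rangle\le4\sigma_w\|\Theta_w\|_1+(2+\xi)\tau_w\|\Theta_w\|_2 .$$
So (9) gives $\langle G,F\rangle\le(4+\xi)R^\sharp(F)$. Lemma 5 with $\mathcal C=\{F:R^\sharp(F)\le R^\sharp(F^*)\}$ proves the first claim.

For grouped $F^*$, the decomposition $h_{0w_c}=h^*_c$ gives $R^\sharp(F^*)\le K\big(\sqrt{ks\ln(en)}+k\sqrt\Lambda\big)$. This proves the second claim. ∎

**Proof of Proposition 2.** Let $\mathcal C$ be the set of matrices that satisfy the displayed constraints for some $P,Q$. It contains $F^*$, with $P=ZZ^\top$ and $Q=H^\top H$.

For $F\in\mathcal C$, factor the block matrix to get $P=UU^\top$, $Q=VV^\top$ and $F=UV^\top$. Then
$$\langle G,F\rangle^2\le\|U\|_F^2\|GV\|_F^2\le T\langle G^\top G,Q\rangle\le TK\Big(T+s\max_{i,j}\big|(G^\top G-TI)_{ij}\big|\Big).$$
Since $T\ge\ln n$, Bernstein's inequality and a union bound show that the maximum has expectation $\lesssim\sqrt{T\ln n}$. Jensen's inequality and Lemma 5 complete the proof. ∎
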